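# INSTANCE-OPTIMAL DEPTH OF BOUNDED-WIDTH MESSAGE PASSING FOR GRAPH-ENERGY OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given one weighted graph and a width budget, how deep must a message-passing network be to minimize the Dirichlet energy for every source? We determine this depth up to polylogarithmic factors on every connected graph with polynomially bounded weights, allowing added links, arbitrary link widths and any number of global channels. For vertex sets $A,B$, let $k(A,B)$ count the independent sources on $A$ whose energy gap cannot be halved unless the output on $B$ responds. Let $\tau$ be the least time in which the network can relay $k(A,B)$ scalars from $A$ to $B$, for each pair taken separately. No continuous algorithm of depth below $\tau$ halves the gap for all sources. Conversely, a linear algorithm of depth $(\tau+1)\operatorname{polylog}(n)\log(1/\varepsilon)$ reaches relative gap $\varepsilon$. Thus one quantity accounts for both under-reaching and over-squashing, and there is no further obstruction at this resolution. The quantity can be approximated before training. It also governs smooth strongly convex edge energies and randomized algorithms with finite words.

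## 1 INTRODUCTION

Graph smoothing, label propagation and electrical flow all minimize a Dirichlet energy. A message-passing network can fail at this task because distant information does not arrive, or because too much of it must pass through narrow links (Loukas, 2020; Alon & Yahav, 2021). Anonymous (2027) prices the first failure exactly for a source known up to its sign. One bit is then unknown, so width plays no role. Richer source families are left open there, and global communication lies outside the model.

This paper treats all sources at once, with bounded messages and a bounded global channel. A lower bound comes from asking how many numbers one region must send to another. The difficulty is the converse. The tests overlap, they compete for the same links, and they concern only forwarding. A solver must satisfy all of them simultaneously while applying a dense inverse matrix. We show that passing each test separately is nevertheless enough.

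**Why this is an instance-level result.** The almost universally optimal solver of Anagnostides et al. (2023) is within $n^{o(1)}$ of optimal for the *worst weighting* of a known topology. A network trained for a particular graph faces one weighting, and Proposition 3.8 shows that the depth on a fixed topology can range from $O(\log n)$ to $\Omega(\sqrt n/\log n)$. Our benchmark is the best algorithm designed for the given weights and widths.

**Contributions and scope.** *(i) A depth law.* Theorems 3.1 and 3.2 identify the optimal depth with $\tau$ up to polylogarithmic factors. The bound concerns a single input, with no amortization over feature channels and no polynomial loss in the condition number. *(ii) A construction.* The matching algorithm is linear and has small vertex states. It can be built, and $\tau$ approximated, with polynomially many standard numerical operations (Proposition 3.7). *(iii) Robustness.* The law survives nonlinear energies, randomization and finite precision (Section 4).

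As in Anonymous (2027), source-independent preprocessing is free. Appendix A discusses earlier work and the origin of each tool.

## 2 PROBLEM AND BOUNDED-WIDTH MODEL

### 2.1 SOURCED DIRICHLET ENERGY

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ vertices, conductances $c_e\in[1,U]$ and fidelity weights $m_v\in\{0\}\cup[1,U]$. Define

$$\mathcal E(x)=x^\top Lx=\sum_{uv\in E}c_{uv}(x_u-x_v)^2+\sum_v m_vx_v^2,\qquad F_b(x)=\tfrac12\mathcal E(x)-b^\top x .$$

If $m\ne0$, every source $b$ is *admissible*. If $m=0$, the admissible sources are those with $\mathbf 1^\top b=0$. Write

$$\operatorname{gap}_b(x)=F_b(x)-\min F_b=\tfrac12\mathcal E(x-L^\dagger b).$$

Throughout, $N=2nU$ and $\lambda=\lceil\log_2N\rceil$. Implied constants are absolute.

### 2.2 BOUNDED-WIDTH ALGORITHMS

Communication uses a set of *links* $E'\supseteq E$ on $V$, with integer widths $w_e\ge1$, and a *global unit* of integer width $r\ge0$. Put $w(v)=\sum_{e\ni v}w_e$.

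**Definition 2.1 (Depth-$K$ algorithm).** *Vertex $v$ starts with state $b_v$. In each of $K$ rounds, it computes $w_e$ real numbers from its state for each incident link $e$ and sends them. The global unit computes $r$ real numbers from all states and delivers them to every vertex. Each vertex then updates its state. After the last round, $v$ computes $x_v$ from its state. All maps are continuous. They may depend on the vertex, the round, $L$ and the network.*

States may have any finite dimension. Continuity prevents one real number from encoding many. Let $K_\varepsilon$ be the least depth of an algorithm with

$$\operatorname{gap}_b(x(b))\le\varepsilon\operatorname{gap}_b(0)\qquad\text{for all admissible }b .$$

## 3 LOWER BOUND AND INSTANCE-OPTIMAL DEPTH

### 3.1 HIDDEN RANK AND RELAY CAPACITY

For disjoint nonempty $A,B\subseteq V$, consider the quadratic form

$$\mathcal V_B(b)=\min\{\operatorname{gap}_b(z):z|_B=0\}.$$

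When $B$ is the complement of the radius-$K$ source balls, this is the two-orientation value $V_K$ of Anonymous (2027). The *hidden rank* $k(A,B)$ is the largest dimension of a space of admissible sources supported on $A$ in which every $b\neq0$ satisfies

$$\mathcal V_B(b)>\tfrac12\operatorname{gap}_b(0).\tag{1}$$

The *time-expanded network* has nodes $(v,t)$ for $0\le t\le T$. Its arcs are $(v,t-1)\to(v,t)$, of infinite capacity, and $(u,t-1)\to(v,t)$, of capacity $w_{uv}$, for both directions of each link. Let $f_T(A,B)$ be the maximum flow from $A\times\{0\}$ to $B\times\{T\}$. Set

$$\operatorname{cap}_T(A,B)=f_T(A,B)+rT,\qquad \tau=\min\{T\ge0:\ k(A,B)\le\operatorname{cap}_T(A,B)\text{ for all }A,B\}.$$

Running flows one after another shows that $\operatorname{cap}_T$ is superadditive in $T$. Pipelining along one path gives $\tau\le2n$.

**Theorem 3.1 (Hidden-rank lower bound).** $K_{1/2}\ge\tau$.

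*Proof.* Suppose a depth-$K$ algorithm halves every gap, while $k(A,B)>\operatorname{cap}_K(A,B)$. Take a minimum cut in the time-expanded network. Let $\Phi(b)$ list the scalars sent across it and all outputs of the global unit. This is a continuous map into $\mathbb R^{\operatorname{cap}_K(A,B)}$. For sources supported on $A$, induction on time shows that $\Phi(b)$ determines every state on the sink side. In particular, it determines $x(b)|_B$.

Apply the Borsuk–Ulam theorem on the unit sphere of a $k(A,B)$-dimensional space satisfying (1). It gives $b\ne0$ with $\Phi(b)=\Phi(-b)$. Then $z=\frac12(x(b)-x(-b))$ vanishes on $B$, and convexity gives

$$\operatorname{gap}_b(z)\le\tfrac12\big[\operatorname{gap}_b(x(b))+\operatorname{gap}_{-b}(x(-b))\big]\le\tfrac12\operatorname{gap}_b(0).$$

This contradicts (1). □

### 3.2 A MATCHING LINEAR ALGORITHM

**Theorem 3.2 (Matching upper bound).** *For every energy and network as above and every $0<\varepsilon\le\frac12$,*

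$$\boxed{\ \tau\ \le\ K_\varepsilon\ \le\ (\tau+1)\,\lambda^{O(1)}\log(1/\varepsilon).\ }$$

*The upper bound is attained by an algorithm in which all maps are linear and vertex $v$ has state dimension $w(v)\lambda^{O(1)}$.*

The algorithm is a multilevel cycle whose levels are dictated by the network. At each level we lengthen congested links until nearby variables can communicate quickly. We then add coarse variables that make the remaining interactions short in this metric. The rank tests bound the number of coarse variables and supply routes for them.

**Conventions.** A *Dirichlet matrix* is symmetric, with nonpositive off-diagonal entries and nonnegative row sums. The Schur complement $\operatorname{Sc}(M,C)$ is the quadratic form obtained by minimizing over the coordinates outside $C$. We write $M\approx_\alpha M'$ for $e^{-\alpha}M'\preceq M\preceq e^\alpha M'$. Inversion, principal submatrices and Schur complements preserve this relation.

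Appendix B.1 reduces the theorem to $m\ne0$ and $w_e\le n$, which we now assume. Then $n^{-2}I\preceq L\preceq NI$. Fix an integer $T$ with $\max(1,\tau)\le T\le4n$.

For $y:E'\to[0,\infty)$, let $d_y$ be the shortest-path metric with link lengths $1+y_e$, and put

$$|y|=\sum_ew_ey_e,\qquad a_y(v)=\sum_{e\ni v}w_ey_e,\qquad W_y=\{v:a_y(v)\ge1\}.$$

Every link with an endpoint outside $W_y$ has length less than $2$.

The next lemma is the main step, and the only place where the rank tests enter the construction.

**Lemma 3.3 (Routable coarse clusters).** *There is $p=\lambda^{O(1)}$, $p\ge2$, with the following property. For every $y$, writing $\Omega=V\setminus W_y$, there are masses $\nu\in[n^{-2},N^{O(1)}]^\Omega$ and a family $\mathcal Q$ of disjoint nonempty subsets of $\Omega$ such that:*

*(a) For all $x\in\mathbb R^V$, $\ \sum_{Q\in\mathcal Q}\min_t\sum_{v\in Q}\nu_v(x_v-t)^2\le p\,\mathcal E(x)$.*

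*(b) Let $\nu^*$ equal $\nu$ on $\bigcup\mathcal Q$ and zero elsewhere. The matrix $X=L_{\Omega\Omega}+\operatorname{diag}\nu$ satisfies*

$$X\preceq p\,(L_{\Omega\Omega}+\operatorname{diag}\nu^*),\qquad 0\le (X^{-1})_{uv}\le2n^2\,2^{-d_y(u,v)/(pT)} .$$

*(c) Every cluster has $d_y$-diameter at most $pT$.*

*(d) Each cluster contains a designated **home** vertex. All but at most $prT$ clusters have a route of at most $T$ links from the home to a **port** in $W_y$ at $d_y$-distance at most $pT$. These routes use link $e$ at most $pTw_e$ times. Each $v$ is the port of at most $p\,a_y(v)$ clusters.*

The second lemma concerns the network alone. It is a variant of known length-constrained expander hierarchies (Appendix A). We abbreviate $d_{y_i},a_{y_i},W_{y_i}$ to $d_i,a_i,W_i$, and set $h=3\lambda$.

**Lemma 3.4 (Nested lengths).** *For every $\Lambda\ge1$ there are $y_0\ge y_1\ge\dots\ge y_h\ge0$ with $W_0=V$ and $W_h=\emptyset$ such that the following holds for each $i<h$. Take any list of at most $n$ vertex pairs, each at $d_{i+1}$-distance at most $\Lambda$, in which every $v$ appears at most $a_i(v)$ times. One unit can be routed fractionally between all listed pairs simultaneously, on paths of at most $\Lambda\lambda^{O(1)}$ links, with load at most $\Lambda\lambda^{O(1)}w_e$ on each link $e$.*

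The proofs are in Appendices B.2 and B.3.

**The levels.** Put $\delta=1/(1200\lambda^2)$ and $\eta=\delta/p$. Given nested $y_i$, apply Lemma 3.3 to each, obtaining $\nu^i$ and $\mathcal Q_i$. Introduce a *hub* variable $t_Q$ for every cluster of every level, and define

$$\mathcal S_i(x,t)=\eta\sum_{Q\in\mathcal Q_i}\sum_{v\in Q}\nu^i_v(x_v-t_Q)^2,\qquad C_i=W_i\sqcup\mathcal Q_i,\qquad L_i=\operatorname{Sc}(\mathcal E+\mathcal S_i,C_i).$$

A hub is stored at its cluster's home, and a vertex is its own home. Since $W_0=V$, we have $L_0=L$.

For fixed $i<h$, let $J$ be the Dirichlet matrix of $\mathcal E+\mathcal S_i+\mathcal S_{i+1}$ on $V\sqcup\mathcal Q_i\sqcup\mathcal Q_{i+1}$, and write $H_C=\operatorname{Sc}(J,C)$. By (a), minimizing over the hubs of one level leaves a term between $0$ and $\delta\mathcal E$. Therefore

$$H_{C_i}\approx_\delta L_i,\qquad H_{C_{i+1}}\approx_\delta L_{i+1}.\tag{2}$$

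The mass bounds and the inequality $t_Q^2\le2x_v^2+2(x_v-t_Q)^2$ put the spectrum of $J$, and hence of each $H_C$, in $[N^{-O(1)},N^{O(1)}]$. Distances between variables will mean $d_{i+1}$-distances between their homes.

**Lemma 3.5 (Elimination stays local).** *For every constant $c$ there is $R=T\lambda^{O(1)}$, independent of the nested lengths, such that the following holds whenever $C_{i+1}\subseteq C\subseteq C_i\cup C_{i+1}$. The matrix $H_C$ is the Laplacian of $G[W_{i+1}]$ plus a Dirichlet matrix whose entries at distance greater than $R$ have magnitude at most $N^{-c}$.*

Fix a sufficiently large $c$, and take the lengths from Lemma 3.4 with $\Lambda=2R+2pT$. The same $R$ serves every level, so the polylogarithmic losses do not compound.

**Lemma 3.6 (Fast multiplication).** *For each such $C$ there is a Dirichlet matrix $\widetilde H\approx_{2\delta}H_C$ such that any submatrix of $\widetilde H$ can be applied to a vector by a linear algorithm of depth $T\lambda^{O(1)}$ and state dimension $O(\lambda w(v))$.*

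These two lemmas are proved in Appendices B.4 and B.5.

*Proof of Theorem 3.2.* We construct symmetric approximate inverses of $L_h,L_{h-1},\dots,L_0$.

*Top level.* Since $W_h=\emptyset$, no cluster of $\mathcal Q_h$ has a port, so $|C_h|\le prT$. The global unit broadcasts all coordinates in $O(pT)$ rounds, and each home accumulates its entry of the product with $L_h^{-1}$. If $r=0$, this level is empty.

*One elimination.* Suppose $C_{i+1}\subsetneq C\subseteq C_i\cup C_{i+1}$, and take $\widetilde H$ from Lemma 3.6. Select each element of $C\setminus C_{i+1}$ independently with probability $\frac14$. Discard a selected $v$ if its edge weight to the other selected elements exceeds $\widetilde H_{vv}/2$. By Markov's inequality, each element remains with probability at least $\frac18$. So some outcome $Y$ has $|Y|\ge|C\setminus C_{i+1}|/8$.

Write $\widetilde H_{YY}=\Delta^{1/2}(I-\Theta)\Delta^{1/2}$, where $\Delta$ is its diagonal. Then $\|\Theta\|\le\frac12$. Put

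$$Z=\Delta^{-1/2}\sum_{j<t}\Theta^j\,\Delta^{-1/2},\qquad\text{so that}\qquad Z^{-1}=\Delta^{1/2}(I-\Theta)(I-\Theta^t)^{-1}\Delta^{1/2}.$$

Let $H'$ be $\widetilde H$ with its $YY$ block replaced by $Z^{-1}$. Since $\|H'-\widetilde H\|\le2^{1-t}\|\widetilde H\|$, some $t=O(\lambda)$ gives $H'\approx_{3\delta}H_C$. With $C'=C\setminus Y$, block inversion reads

$$H'^{-1}=\begin{pmatrix}Z&0\\0&0\end{pmatrix}+\Pi\operatorname{Sc}(H',C')^{-1}\Pi^\top,\qquad \Pi=\begin{pmatrix}-Z\widetilde H_{YC'}\\ I\end{pmatrix}.$$

Replacing the middle inverse by any $P'\approx_\alpha H_{C'}^{-1}$ yields an operator $P\approx_{\alpha+6\delta}H_C^{-1}$. Applying $P$ takes *one* application of $P'$ and $O(\lambda)$ multiplications by submatrices of $\widetilde H$.

*One level.* Since $|C_i|\le n$, at most $6\lambda$ eliminations lead from $C_i\cup C_{i+1}$ to $C_{i+1}$. The $C_i$ block of $H_{C_i\cup C_{i+1}}^{-1}$ is $H_{C_i}^{-1}$. By (2), an $\alpha$-approximation of $L_{i+1}^{-1}$, used once, therefore gives an $(\alpha+37\lambda\delta)$-approximation of $L_i^{-1}$.

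*Conclusion.* The total error is at most $111\lambda^2\delta<0.1$. We obtain

$$P_0\approx_{0.1}L^{-1}\tag{3}$$

at depth $T\lambda^{O(1)}$. Besides the workspace of Lemma 3.6, each vertex saves $O(1)$ numbers per elimination. Each step $x\leftarrow x+P_0(b-Lx)$ multiplies the gap by at most $(e^{0.1}-1)^2$. Taking $T=\max(1,\tau)$ proves the upper bound. The lower bound is Theorem 3.1. □

### 3.3 THE DEPTH CAN BE ESTIMATED BEFORE TRAINING

The definition of $\tau$ involves exponentially many pairs, but they need not be enumerated.

**Proposition 3.7 (Construction).** *A randomized procedure approximates $\tau+1$ within a factor $\lambda^{O(1)}$ and builds the algorithm of Theorem 3.2. In expectation it uses $\operatorname{poly}(n,\lambda)$ elementary real operations, linear programs and symmetric eigendecompositions, each of polynomial size.*

The proof is in Appendix B.6.

### 3.4 TOPOLOGY ALONE DOES NOT DETERMINE THE DEPTH

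We use the graph of Das Sarma et al. (2012). Let $q\ge4$ be a power of two. Take $q$ disjoint paths with $q$ vertices each and a complete binary tree with $q$ leaves. Join leaf $j$ to the $j$th vertex of every path. Then $n=\Theta(q^2)$ and the diameter is $O(\log q)$. Let $m=0$, $E'=E$ and $w_e=w$.

**Proposition 3.8 (Two weightings).** *(i) If path edges have conductance $4q^2$ and all others have conductance $1$, then $\tau\ge(q-1)/(w\log_2q+r)$. (ii) If path edges have conductance $1$ and all others have conductance $n^2$, then $K_{1/2}=O(\log q)$, even for $w=1$ and $r=0$.*

*Proof.* (i) Let $A$ and $B$ be the left and right ends of the paths, and let $b$ be balanced on $A$. The potential equal to $b_i/q$ on path $i$ and zero on the tree shows that $\operatorname{gap}_b(0)\ge\|b\|^2/(2q)$. If $z|_B=0$, then $\mathcal E(z)\ge4q\|z_A\|^2$, so $-F_b(z)\le\|b\|^2/(8q)$. Hence $k(A,B)=q-1$.

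Give position $j$ to the $j$th path vertices and to leaf $j$. Give each internal tree vertex the position of its leftmost leaf. The position changes along all tree edges sum to $(q/2)\log_2q$. For $T<q/2$, a route from $A$ to $B$ must advance at least $q/2$ on tree edges. Thus $f_T(A,B)\le Tw\log_2q$, and the bound follows.

(ii) The heavy edges form a spanning tree of depth $O(\log q)$. Its Laplacian $L^\circ$ satisfies $L^\circ\preceq L\preceq2L^\circ$, since there are fewer than $n$ light edges and every tree path has resistance at most $1/n$. An upward and a downward sweep solve $L^\circ x=b$. The output $x/2$ has relative gap at most $\frac14$. □

## 4 CONSEQUENCES FOR OPTIMIZATION AND GNN MODELS

### 4.1 MESSAGE-PASSING INTERPRETATION

A GNN with hidden dimension $w$ and continuous layers obeys Definition 2.1 with $w_e=w$. Rewiring enlarges $E'$. A virtual node that broadcasts $r$ numbers per layer is a global unit. Theorem 3.2 prices all of these changes in the same way: the hidden ranks belong to the energy and stay fixed, while the architecture changes only $\operatorname{cap}_T$.

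The two familiar failures are the two ways to violate a test. Under-reaching is $0=\operatorname{cap}_T<k$, and over-squashing is $0<\operatorname{cap}_T<k$. Once both are excluded, a solver exists at nearly that depth. Nonlinear layers, larger vertex memory and arbitrary computation in the global unit together save at most a factor $\lambda^{O(1)}$ over linear layers with sum pooling.

### 4.2 CONVEX EDGE ENERGIES

Let $\Psi(x)=\sum_{uv}c_{uv}\psi_{uv}(x_u-x_v)+\sum_vm_v\psi_v(x_v)$. Assume each $\psi$ is $C^2$, with $\psi(0)=\psi'(0)=0$ and $1\le\psi''\le\beta$.

**Corollary 4.1.** *The least depth that halves the gap of $\Psi(x)-b^\top x$ for all admissible $b$ lies between $\tau/\lceil2\beta\rceil-1$ and $\beta(\tau+1)\lambda^{O(1)}$.*

*Proof.* We have $\frac12\mathcal E\le\Psi\le\frac\beta2\mathcal E$. An output that halves the nonlinear gap therefore satisfies $F_b(x)\le\frac1{2\beta}\min F_b$. Repeating the algorithm $\lceil2\beta\rceil$ times on the residual source $b-Lx$, with one extra round each time, halves the quadratic gap. Theorem 3.1 gives the lower bound.

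For the upper bound, let $g$ be the current gradient, and take $P_0$ from (3), built for the grounded matrix of Appendix B.1 if $m=0$. Strong convexity bounds the gap by $\frac12g^\top L^\dagger g\le\frac12e^{0.1}g^\top P_0g$. Since $P_0LP_0\preceq e^{0.1}P_0$, the step $-P_0g/\beta$ lowers the objective by at least $(1-e^{0.1}/2)\,g^\top P_0g/\beta$. So $O(\beta)$ steps suffice. □

### 4.3 FINITE WORDS AND RANDOMIZATION

Replace each transmitted real by a $\lambda$-bit word, and allow arbitrary maps and shared coins. Inputs are admissible integer sources with $|b_v|\le N^7$.

**Corollary 4.2.** *The least depth that reaches relative gap $1/100$ with probability at least $2/3$ on each input lies between $\tau/\lambda$ and $(\tau+1)\lambda^{O(1)}$.*

*Proof.* Let $k=k(A,B)\ge1$, and norm the corresponding source space by $\sqrt{\operatorname{gap}_b(0)}$. By volume comparison, its unit ball contains $2^k$ points at mutual distance at least $\frac12$. By (1), their distances in the seminorm $\sqrt{\mathcal V_B}$ exceed $0.35$. Scale by $N^5$ and round to admissible integer sources on $A$. Rounding moves each point by at most $N^2$ in norm.

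Successful outputs for two of these sources cannot agree on $B$, since their difference would give seminorm distance below $0.21N^5$. Some choice of coins succeeds on more than $2^{k-1}$ sources. These sources have distinct transcripts $\Phi$ in the proof of Theorem 3.1. Hence $k\le\lambda\operatorname{cap}_K\le\operatorname{cap}_{\lambda K}$, which gives $\tau\le\lambda K$.

Conversely, our algorithm consists of $\lambda^{O(1)}$ linear stages of norm $N^{O(1)}$, between which numbers are only forwarded. A nonzero integer source has initial gap at least $1/(2N)$. So $\lambda^{O(1)}$ bits per number suffice. □

## 5 LIMITATIONS

The logarithmic exponent is large and has not been optimized. The bounds also depend on $\log U$. The matching algorithm uses vertex- and round-dependent coefficients computed from the weighted graph. It does not give a solver for weights that arrive with the input, and it does not show that training or weight sharing attains the optimal depth. Accuracy is measured in the worst case over sources, so particular source distributions may be easier.

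## 6 CONCLUSION

On each weighted graph, minimizing the Dirichlet energy takes as long as the slowest single relay of hidden rank between two vertex sets, up to factors polylogarithmic in the size and weight range. Linear message passing attains this depth for every choice of links, widths and global channels.

## A RELATED WORK

**Depth and width of GNNs.** Loukas (2020) proves depth–width lower bounds on hard graph families. Di Giovanni et al. (2023) and Black et al. (2023) bound sensitivities through topology and effective resistance. For Laplacian inversion on a fixed power grid, Ravi (2026) relates sufficient filter depth to a deflated condition number and proves a separate lower bound on hops. These works do not give matching bounds for arbitrary graphs at bounded width.

**Distributed solvers.** Forster et al. (2021) solve Laplacian systems in $n^{o(1)}(\sqrt n+D)\log(1/\varepsilon)$ rounds on networks of diameter $D$. For known topologies, Anagnostides et al. (2023) replace $\sqrt n+D$ by the shortcut quality. In both papers the weights are input, which makes the algorithmic task harder and allows the lower bound to choose them. The closest instance-level result is that of Haeupler et al. (2020), who show that routing nearly matches coding for independent point-to-point messages. Their communication pattern is prescribed, whereas ours must be extracted from $L^{-1}$.

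**Borrowed techniques.** Theorem 3.1 combines the symmetrization of Anonymous (2027), flows over time (Ford & Fulkerson, 1958) and the Borsuk–Ulam method for nonlinear widths (DeVore et al., 1989). Lemma 3.4 uses the moving cuts of Haeupler et al. (2020) and an exponential potential in the manner of Haeupler et al. (2022). Nested hierarchies of this kind appear in Haeupler et al. (2026).

The elimination cycle follows Kyng et al. (2016). We also use ball growing (Awerbuch & Peleg, 1990), recursive spectral cutting (Kannan et al., 2004), polynomial decay estimates (Demko et al., 1984) and random delays (Leighton et al., 1994). Stars on expanding clusters appear in Koutis & Miller (2008), and coarse spaces selected by low-energy modes in Spillane et al. (2014). The new step is to turn pairwise capacity tests into coarse variables that both localize the energy and can be routed.

## B DETAILED PROOFS

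We use these standard facts. Schur complements of Dirichlet matrices are Dirichlet, and further elimination can only increase the magnitudes of the surviving off-diagonal entries. A positive definite Dirichlet matrix $M$ satisfies $0\le(M_{YY})^{-1}\le(M^{-1})_{YY}$ entrywise.

### B.1 REDUCTIONS

Suppose $m=0$. Fix a vertex $o$, put $L'=L+e_oe_o^\top$, and mark the quantities of this grounded problem with primes. For balanced $b$, the vector $L'^{-1}b$ vanishes at $o$ and minimizes both objectives. Hence $\operatorname{gap}_b\le\operatorname{gap}'_b$, with equality at any vector vanishing at $o$. It suffices to show $\tau'=O((\tau+1)\lambda)$.

On a subspace of $\mathbb R^A$ of codimension $k(A,B)+1$, sources are balanced and satisfy $\mathcal V_B(b)\le\frac12\operatorname{gap}_b(0)$. The minimizer $z$ defining $\mathcal V_B(b)$ is linear in $b$. Imposing $z_o=0$ gives the same inequality for $L'$. So $k'\le k+2$. Thus $\tau'\le\tau+2$ if $r\ge1$, and in every case $\tau'\le\tau+D+1$, where $D$ is the hop diameter of $(V,E')$.

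It remains to bound $D$ when $r=0$. Then $k(A,B)=0$ for sets more than $\tau$ hops apart. Every gap can therefore be halved by a vector supported within $\tau$ hops of the source. Start with $b=e_s-e_t$ for a diametral pair, and repeat $j$ times on the residual source. The resulting $x$ is supported within $j(\tau+1)$ hops of $\{s,t\}$ and has gap at most $2^{-j}n/2$.

Suppose $D\ge2j(\tau+1)+3$. Then $x$ vanishes at both ends of every edge leaving the ball of radius $j(\tau+1)+1$ about $s$. These edges carry total optimal current $1$ and have total conductance at most $n^2U$. By Cauchy–Schwarz, the gap is at least $1/(2n^2U)$. This is impossible for $j=3\lambda$, so $D=O((\tau+1)\lambda)$.

Next, replacing $w_e$ by $\min(w_e,n)$ preserves the threshold, because hidden ranks are at most $n$ and any cut containing a modified arc still has capacity at least $n$. Finally, if $m_o\ge1$, Cauchy–Schwarz along a path to $o$ gives $x_v^2\le n\,\mathcal E(x)$. Hence $L\succeq n^{-2}I$. □

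### B.2 PROOF OF LEMMA 3.3

Drop the subscript $y$, and assume $\Omega\neq\emptyset$, since otherwise there is nothing to prove. Vectors on $\Omega$ are extended by zero. Write $\|x\|_\nu^2=\sum_v\nu_vx_v^2$.

**Step 1: hidden rank controls escape conductance.** For disjoint nonempty $A,B$, let $S=\operatorname{Sc}(L,A\cup B)$ and define

$$e_{A,B}(v)=-\sum_{u\in B}S_{vu}\in[0,N],\qquad v\in A .$$

We claim that

$$\sum_{v\in A}e_{A,B}(v)x_v^2\le2\,\mathcal E(x)\tag{4}$$

on a subspace of $\mathbb R^V$ of codimension at most $k(A,B)$.

Put $S'=\operatorname{Sc}(L,A)$. For $b$ supported on $A$, the initial gap is $\frac12b^\top S'^{-1}b$. The minimum of $F_b$ over vectors vanishing on $B$ is $-\frac12b^\top (S_{AA})^{-1}b$. So $k(A,B)$ is the number of positive eigenvalues of $S'^{-1}-2(S_{AA})^{-1}$. By simultaneous diagonalization, $S_{AA}-2S'$ has the same number. The claim follows from $\operatorname{diag}e_{A,B}\preceq S_{AA}$ and $x_A^\top S'x_A\le\mathcal E(x)$.

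**Step 2: the masses.** Let $\rho=3T+2$. There are $\lambda$ partitions of $V$ into parts of diameter at most $R_0=O(T\lambda)$ such that each closed $\rho$-ball lies within a part of some partition.

To build one partition, start with the pool of vertices not yet served. Grow a ball around a pool vertex in increments of $2\rho$, until the next increment at most doubles its number of pool vertices. This takes at most $\log_2n$ increments. Serve the pool vertices of the inner ball, make their closed $\rho$-neighborhood a part, and remove the outer ball from the pool. Repeat until the pool is empty, and make uncovered vertices singletons. The served sets are more than $2\rho$ apart, so the parts are disjoint. Each partition serves at least half of the remaining vertices.

Let $A_s$ consist of the vertices whose $\rho$-ball lies within their part of partition $s$. Put $B_s=\{u:d(u,A_s)\ge3T\}$. Let $\sigma_s=e_{A_s,B_s}$, extended by zero, with $\sigma_s=0$ if either set is empty. Define

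$$\nu_v=n^{-2}+\sum_{s=1}^\lambda\sigma_s(v),\qquad v\in\Omega .$$

**Step 3: decay.** The walk of a Dirichlet matrix $X$ steps from $u$ to $v\neq u$ with probability $-X_{uv}/X_{uu}$ and otherwise dies.

First consider the walk of $L+\operatorname{diag}\sigma_s$, with $A_s,B_s$ nonempty. Its probabilities $g$ of reaching $B_s$ from the vertices of $A_s$ satisfy

$$(S_{A_sA_s}+\operatorname{diag}\sigma_s)\,g=\sigma_s,\qquad S=\operatorname{Sc}(L,A_s\cup B_s).$$

Since $S_{A_sA_s}\mathbf 1\ge\sigma_s$ and the inverse is nonnegative, $g\le\frac12$. The same bound holds for the walk of $X=L_{\Omega\Omega}+\operatorname{diag}\nu$, which gives each path at most as much probability.

The walk of $X$ takes steps of length less than $2$. A vertex outside $B_s$ is within distance less than $3T$ of some vertex of $A_s$. That vertex's $\rho$-ball contains both the current and the next position. So the walk cannot change parts of partition $s$ without first visiting $B_s$.

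Every starting point lies in some $A_s$. Hence the walk survives to move more than $R_0$ from its start with probability at most $\frac12$. The strong Markov property gives

$$(X^{-1})_{uv}=\Pr\nolimits_u(\text{hit }v)\,(X^{-1})_{vv}\le n^2\,2^{-\lfloor d(u,v)/(R_0+2)\rfloor}.\tag{5}$$

This is the decay assertion in (b).

**Step 4: the clusters.** Attach to each $v\in\Omega$ a pendant copy with conductance $\nu_v$, and eliminate the original vertices of $\Omega$. The block of the resulting Dirichlet matrix on the copies is

$$M=\operatorname{diag}\nu-(\operatorname{diag}\nu)X^{-1}(\operatorname{diag}\nu),\qquad \xi^\top M\xi=\min_{x\in\mathbb R^\Omega}\big[\mathcal E(x)+\|x-\xi\|_\nu^2\big].\tag{6}$$

Thus $M\preceq\operatorname{diag}\nu$ and $M\preceq L_{\Omega\Omega}$. Put $\mu_{uv}=-M_{uv}\ge0$ for $u\ne v$. Giving each copy the value of its original shows that

$$\sum_{\{u,v\}\subseteq\Omega}\mu_{uv}(x_u-x_v)^2\le\mathcal E(x)\qquad\text{for all }x\in\mathbb R^V.\tag{7}$$

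Set $\theta=1/(32\lambda)$ and $\varphi=\theta/(4\log_2(2n^2\nu(\Omega)))$, so that $1/\varphi=O(\lambda^2)$. Call $Q\subseteq\Omega$ *expanding* if, for all $x$,

$$\sum_{\{u,v\}\subseteq Q}\mu_{uv}(x_u-x_v)^2\ge\frac{\varphi^2}2\min_t\sum_{v\in Q}\nu_v(x_v-t)^2.\tag{8}$$

Since $M_{vv}\le\nu_v$, the two standard forms of Cheeger's inequality apply:

- A set that is not expanding has a bipartition of crossing $\mu$-weight at most $\varphi$ times the mass of its lighter side.
- If $\xi\neq0$ and $\xi^\top M\xi<\frac{\theta^2}8\|\xi\|_\nu^2$, some nonempty $Y\subseteq\operatorname{supp}\xi$ has $\mathbf 1_Y^\top M\mathbf 1_Y\le\frac\theta2\nu(Y)$.

While the unclustered vertices support such a $\xi$, take $Y$ and split it recursively into expanding pieces. Each vertex lies on the lighter side at most $\log_2(n^2\nu(\Omega))$ times, so the total cut weight is at most $\theta\nu(Y)/4$. Summed over the pieces, $\mathbf 1_Q^\top M\mathbf 1_Q$ is therefore at most $\theta\nu(Y)$. Some piece satisfies

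$$\mathbf 1_Q^\top M\mathbf 1_Q\le\theta\,\nu(Q).\tag{9}$$

Add that piece to $\mathcal Q$ and continue.

Property (a) follows from (7) and (8). For (b), write $x\in\mathbb R^\Omega$ as $x'+x''$, with $x'$ on the unclustered vertices and $x''$ on the clusters. The stopping rule gives

$$\tfrac{\theta^2}8\|x'\|_\nu^2\le x'^\top Mx'\le2x^\top Mx+2x''^\top Mx''\le2\mathcal E(x)+2\|x''\|_\nu^2 .$$

This proves the matrix inequality in (b).

For (c), (5) and (6) give $R_1=O(T\lambda^2)$ such that all pairs farther apart than $R_1$ have total $\mu$-weight at most $\varphi^2/(8n^2)$. Let $Y\subseteq Q$ with $0<\nu(Y)\le\nu(Q)/2$. By (8), the weight from $Y$ to $Q\setminus Y$ is at least $\varphi^2\nu(Y)/4$. At least half of it joins pairs within distance $R_1$. Since $\sum_u\mu_{uv}\le\nu_v$, the $R_1$-neighborhood of $Y$ in $Q$ has mass at least $(1+\varphi^2/8)\nu(Y)$. Every ball in $Q$ of radius $O(R_1\lambda/\varphi^2)$ therefore holds more than half the mass. Any two such balls meet, which proves (c).

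**Step 5: counting clusters.** Let $\mathcal F\subseteq\mathcal Q$ have union $Y$. We show that

$$|\mathcal F|\le\sum_sk(A_s\cap Y,B_s),\tag{10}$$

omitting terms with an empty set.

Let $\xi=\sum_{Q\in\mathcal F}t_Q\mathbf 1_Q$. From $(t-t')^2\le2t^2+2t'^2$ and (9), we get $\xi^\top M\xi\le2\theta\|\xi\|_\nu^2$. The minimizer $x$ in (6) depends linearly on $\xi$. It satisfies $\|x-\xi\|_\nu\le\frac12\|\xi\|_\nu$, and hence $\|x\mathbf 1_Y\|_\nu\ge\frac12\|\xi\|_\nu$. These minimizers thus form a space of dimension $|\mathcal F|$ on which

$$\mathcal E(x)\le8\theta\,\|x\mathbf 1_Y\|_\nu^2 .$$

On the other hand, $\sigma_s\le e_{A_s\cap Y,B_s}$ on $A_s\cap Y$, by monotonicity under elimination. Sum (4) over $s$ and use $n^{-2}I\preceq L$. This gives

$$\|x\mathbf 1_Y\|_\nu^2\le(2\lambda+1)\,\mathcal E(x)$$

on a subspace whose codimension is at most the right side of (10). Since $8\theta(2\lambda+1)<1$, the two spaces meet only in zero. This proves (10).

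**Step 6: homes and ports.** Build an auxiliary flow network as follows.

- The source has a unit arc to each cluster.
- For each $s$, take a copy of the time-expanded network with horizon $T$, and delete links joining different parts of partition $s$.
- In every copy, cluster $Q$ has an infinite arc to $(v,0)$ for each $v\in Q$. For $v\in W$, the node $(v,T)$ has an arc of capacity $\lceil a(v)\rceil$ to the sink.
- Every cluster has an infinite arc to one extra node, whose arc to the sink has capacity $\lambda rT$.

We claim that a subfamily $\mathcal F$ with union $Y$, given unlimited supply, can send $f_T(A_s\cap Y,B_s)$ units through copy $s$. Decompose a maximum flow of the original time-expanded network into unit routes. On each route, consider the links up to and including the first that leaves the starting part, or all links if none does. There are at most $T$ of these traversals, and their total length is at least $3T$. So the traversals with $y_e\ge1$ have total $y$-value $\Sigma\ge T$.

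Just before each such traversal, from a vertex $v$ along $e$, divert $y_e/\Sigma$ of the unit to wait at $v$ and exit to the sink. The vertex $v$ lies in $W$ and in the starting part, so no deleted link is used. The total diverted at $v$ is at most $\sum_{e\ni v}Tw_e\cdot y_e/T=a(v)$. This proves the claim.

Together with the extra node, $\mathcal F$ can send at least $\sum_s\operatorname{cap}_T(A_s\cap Y,B_s)$ units. By (10) and $T\ge\tau$, this is at least $|\mathcal F|$. A cut with exactly the clusters $\mathcal F$ on its source side therefore has capacity at least $|\mathcal Q\setminus\mathcal F|+|\mathcal F|$. So an integral flow saturates every source arc.

A cluster whose unit passes through copy $s$ obtains a home, a route and a port, all within one part. At most $\lambda rT$ clusters use the extra node, and these receive arbitrary homes. Link $e$ is used at most $2\lambda Tw_e$ times, and $v$ is a port at most $2\lambda a(v)$ times. This is (d). □

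### B.3 PROOF OF LEMMA 3.4

Put $\ell=\lceil20\Lambda\ln(10n)\rceil$ and $\Gamma=8h\ell\ln n\,(1+\ln n)$. Start with $y_0\equiv1$ and $y_1=\dots=y_h=0$.

*The update.* Suppose some list allowed at level $i$ cannot be routed on paths of at most $\ell$ links with loads at most $\Gamma w_e$. Linear programming duality gives link prices $\pi\ge0$ with $\sum_j\kappa_j>\Gamma|\pi|$. Here $\kappa_1\ge\kappa_2\ge\cdots$ are the cheapest prices of such paths for the listed pairs.

Since $\sum_j\kappa_j\le(1+\ln n)\max_jj\kappa_j$, some $j$ has $j\kappa_j>\Gamma|\pi|/(1+\ln n)$. Set $z=\ell\pi/\kappa_j$, so that

$$|z|\le j\ell(1+\ln n)/\Gamma.\tag{11}$$

Add $z$ to each of $y_0,\dots,y_{i+1}$. This preserves nesting. The first $j$ pairs now have $d_{i+1}$-distance at least $\ell$, because every path between them has more than $\ell$ links or $z$-length at least $\ell$.

*The potential.* Let

$$Z_{i+1}(u)=\sum_{x\in V}e^{-d_{i+1}(u,x)/(10\Lambda)}\in[1,n].$$

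No update increases these quantities. Consider one of the $j$ separated pairs $u,v$. Drop the level index, and use primes for the new values.

For each $x$, one of its two new distances to $u$ and $v$ is at least $\ell/2$. The term belonging to the other distance is at most $e^{0.1}$ times either old term, since the old distance between $u$ and $v$ was at most $\Lambda$. Hence

$$Z'(u)+Z'(v)\le e^{0.1}\min(Z(u),Z(v))+0.1\le\tfrac54\min(Z(u),Z(v)).$$

By the arithmetic–geometric mean inequality, $\ln Z(u)+\ln Z(v)$ drops by at least $\frac12$. The process therefore stops after at most $2hn\ln n$ updates, and then all allowed lists are routable.

*The cost.* A vertex $u$ appears at most $a_i(u)$ times in a level-$i$ list, and $a_i(u)$ only grows. At any moment, the total number of pairs separated so far at level $i$ is thus at most

$$2\ln n\sum_ua_i(u)=4|y_i|\ln n .$$

By (11), the level-$i$ updates have total cost at most $|y_i|/(2h)$. The function $y_{i+1}$ is the sum of the updates at levels $i,\dots,h-1$. Nesting gives $|y_{i+1}|\le|y_i|/2$.

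Also $|y_0|=\sum_ew_e+|y_1|$, so $|y_0|\le n^3$. Therefore $|y_h|\le n^32^{-3\lambda}<1$ at every moment, and $W_h=\emptyset$. Finally, $y_0\ge1$ gives $W_0=V$. □

### B.4 PROOF OF LEMMA 3.5

Say that a matrix has *range* $\rho$ if its entries vanish beyond distance $\rho$. Remove the Laplacian of $G[W_{i+1}]$ from $J$. The remainder is a Dirichlet matrix of range $pT$, by (c) and $d_{i+1}\le d_i$. The removed term involves no eliminated variable, so it passes unchanged into $H_C$.

Let $\Omega=V\setminus W_{i+1}$ and $Y_0=\Omega\sqcup\mathcal Q_i$. The eliminated set $Y$ lies in $Y_0$, and elimination contributes $-J_{CY}(J_{YY})^{-1}J_{YC}$. The outer factors have range $pT$ and polynomially bounded entries. By entrywise monotonicity, it suffices to show that, for any constant $c'$, the entries of $(J_{Y_0Y_0})^{-1}$ are at most $N^{-c'}$ beyond distance $T\lambda^{O(1)}$.

Let $X_1=\operatorname{Sc}(J_{Y_0Y_0},\Omega)$. The hub block is diagonal. Block inversion therefore expresses every off-diagonal entry of $(J_{Y_0Y_0})^{-1}$ through entries of $X_1^{-1}$, replacing each hub by the vertices of its cluster with nonnegative weights of sum at most one. Clusters have diameter at most $pT$, so it suffices to treat $X_1^{-1}$.

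Take $X$ and $\nu^*$ from Lemma 3.3 for $y_{i+1}$. For $x\in\mathbb R^\Omega$,

$$x^\top X_1x=\mathcal E(x)+\eta\sum_v\nu^*_vx_v^2+\min_t\mathcal S_i(x,t).$$

Thus $X_1$ has range $pT$, and (a) and (b) give $(\eta/p)X\preceq X_1\preceq2X$.

Truncate $X^{-1}$ to a symmetric matrix $P$ of range $\rho=O(pT\lambda)$. By the decay in (b), we can ensure $\|P-X^{-1}\|\le1/(2\|X\|)$, so that $\frac12X^{-1}\preceq P\preceq\frac32X^{-1}$. The spectrum of $X_1^{1/2}PX_1^{1/2}$ then lies in $[\eta/(2p),3]$. The matrix

$$P_t=\tfrac13\sum_{j<t}\big(I-\tfrac13PX_1\big)^jP$$

has range $t(\rho+pT)$, and

$$\|X_1^{-1}-P_t\|=\Big\|X_1^{-1/2}\big(I-\tfrac13X_1^{1/2}PX_1^{1/2}\big)^tX_1^{-1/2}\Big\|\le n^2\Big(1-\frac{\eta}{6p}\Big)^t .$$

Taking $t=O((c'+2)\lambda p/\eta)$ completes the proof. □

### B.5 PROOF OF LEMMA 3.6

*Sparsification.* By Lemma 3.5, $H_C$ is the sum of the Laplacian of $G[W_{i+1}]$, a nonnegative diagonal matrix, and one further graph Laplacian. Delete from the last graph all edges longer than $R$. For sufficiently large $c$, this changes $H_C$ by a factor at most $e^{\delta}$.

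Kyng & Song (2018, Theorem 1.3) prove that a connected weighted graph on $n$ vertices is spectrally approximated within $1\pm\gamma$, with high probability, by the average of $O(\gamma^{-2}\log^2n)$ independent reweighted random spanning trees. Apply this with $\gamma=\delta/2$ to each component of the remaining graph. We obtain $\widetilde H\approx_{2\delta}H_C$, consisting of the Laplacian of $G[W_{i+1}]$, a diagonal, and $\lambda^{O(1)}$ weighted forests with edges of length at most $R$.

The first term takes one round and the diagonal takes none. Submatrices are handled by padding with zeros. It remains to apply one forest at a time.

*From forests to batches.* Root the forest. Arrange each variable and its children in a balanced binary tree rooted at that variable. A downward sweep gives each child its parent's value. An upward sweep sums the resulting weighted differences. Each variable lies in at most two such trees. The forest is therefore applied in $O(\lambda)$ *batches*, in each of which every variable sends and receives $O(1)$ scalars over distance at most $2R$.

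*Routing a batch.* Only $O(prT)$ messages involve a hub without a port. The global unit delivers these in $O(pT)$ rounds. There are none if $r=0$.

Treat each vertex of $W_i$ as its own port. Every other message travels from its sender's home to the sender's port, then to the receiver's port, and then to the receiver's home. The two ports are within distance $2R+2pT=\Lambda$. All ports lie in $W_i$, and $a_{i+1}\le a_i$. So each $v$ occurs in $O(p\,a_i(v))$ port pairs.

Discard pairs with equal ports, which need no middle segment. Distribute the occurrences of $v$ evenly among $\lfloor a_i(v)\rfloor$ copies, and greedily edge-color the resulting multigraph of degree $O(p)$. There are $O(n)$ pairs in total, so this produces $O(p)$ lists to which Lemma 3.4 applies. Adding the routes from (d), we obtain an integer $\Delta=T\lambda^{O(1)}$ such that all routes have at most $\Delta$ links and link $e$ has fractional load at most $\Delta w_e$.

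*Scheduling.* Each message independently samples a route from its fractional routing and a uniform starting phase in $\{1,\dots,\Delta\}$. It then crosses one link per phase. The number of messages on link $e$ in a given phase is a sum of independent indicators with mean at most $w_e$. There are $N^{O(1)}$ link–phase pairs. A Chernoff bound shows that, with probability at least $\frac12$, all these counts are $O(\lambda w_e)$.

Fix such an outcome, which does not depend on the source. Each of the at most $2\Delta$ phases takes $O(\lambda)$ rounds. Vertex $v$ holds $O(\lambda w(v))$ messages in transit and is home to at most two variables of $C$. □

### B.6 PROOF OF PROPOSITION 3.7

Apply the reductions of Appendix B.1, and try $T=1,2,4,\dots$. For each $T$, start from the initial lengths of Appendix B.3 and carry out the construction.

The clusters require eigenvectors and sweep cuts. The ports require a maximum flow. The forests, elimination sets and schedules are sampled, checked and resampled if necessary, with at least inverse-polynomial success probability. Each list that actually occurs is routed by a linear program on the network unrolled for $\ell$ steps.

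If a list is not routable, use the dual solution to update the lengths as in Appendix B.3, and restart the construction. There are at most $2hn\ln n$ restarts. Nesting, $W_0=V$ and $W_h=\emptyset$ hold throughout.

The hypothesis $T\ge\tau$ is used only to saturate the flow in Step 6 of Appendix B.2. If that flow is not saturated, double $T$. In terms of the original threshold, the first successful value satisfies $T=O((\tau+1)\lambda)$. It yields a gap-halving algorithm of depth $T\lambda^{O(1)}$, so Theorem 3.1 gives $\tau\le T\lambda^{O(1)}$. □
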